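\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\cqfd}{\hfill$\Box$\medskip}

\title{\bf Optimal split of orders under arbitrary rebate schedules: a convex geometry approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

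\begin{document}
\maketitle

\begin{abstract}
A trader repeatedly splits an order across $N$ liquidity pools. Each pool pays a rebate which is a known, bounded, but otherwise arbitrary function of the order it receives. It delivers an unknown concave Lipschitz function of that order, which may change adversarially from trade to trade. The gain is then neither concave nor smooth. For orders made of lots, we show that the minimax regret over $T\ge N$ trades, against the best fixed split, is $N^{2/5}T^{3/5}$. For a basket of a fixed number $d$ of securities it is $N^{2/(d+4)}T^{(d+2)/(d+4)}$. These rates hold up to factors logarithmic in $N$, $T$ and the number of lots. The upper bound allows arbitrary routing constraints. The lower bound holds with i.i.d.\ data and non-decreasing rebates, provided the lots are fine enough. The main tool estimates a concave function from above, using one observation drawn from any prescribed finitely supported distribution. It also shows that bandit optimization of concave Lipschitz functions over an arbitrary subset of the unit ball of $\R^d$ has worst-case regret $T^{(d+1)/(d+3)}$, for fixed $d$ and up to logarithms.
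\end{abstract}

\noindent{\em AMS classification:} 62L05, secondary: 52A27, 62L20, 91B32.

\section{Introduction}

A smart order router divides an order among several venues and learns from the quantities they execute. In the standard model of a dark pool, an order of size $x$ obtains $\min(x,D)$, where $D$ is hidden, and each executed share earns a constant rebate. The gain is concave and the answer of the pool reveals a supergradient. Laruelle, Lehalle and Pag\`es~\cite{LLP} built on these two facts a stochastic algorithm which converges for ergodic data. For the same execution rule, Ganchev et al.~\cite{GKNV} studied i.i.d.\ data, and Agarwal, Bartlett and Dama~\cite{ABD} obtained a regret of order $\sqrt T$ for adversarial data and divisible orders.

Section~8.1 of~\cite{LLP} proposes two refinements. The rebate may depend on the size of the order, as in a tiered fee schedule. The delivered quantity may also be a general concave function of that size, as under pro-rata matching. The authors point out the obstacle: their convergence theorem needs a concave mean gain, and whether a given schedule preserves concavity depends on the unknown law of the liquidity. This leaves open how fast the best split can be learnt when the schedules are simply those that the venues impose.

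We answer this question in the minimax sense. For known bounded schedules, unknown concave Lipschitz deliveries and sufficiently fine lots, the regret is of order
\[
N^{2/5}\,T^{3/5}\quad\mbox{for one security},\qquad N^{\frac2{d+4}}\,T^{\frac{d+2}{d+4}}\quad\mbox{for $d$ securities},
\]
up to logarithms and constants depending on $d$ (Theorems~\ref{upper} and~\ref{lower}). Each refinement taken alone is compatible with the rate $\sqrt T$. It is their combination which changes the exponent.

To our knowledge, the best exponent previously available for this model was that of Lipschitz bandits~\cite{KLE,KSU}, namely $\frac{d+1}{d+2}$, or $\frac23$ for one security. The exponent $\frac{d+2}{d+4}$ is known for stochastic bandits with a twice differentiable mean reward~\cite{LWS}, but even $\min(x,D)$ has a kink. Our result thus says that concavity of the unknown factor is worth two derivatives, even against an adversary. Related work on budget allocation assumes a concave gain with gradient feedback~\cite{FMP}, or response curves known up to a multiplicative factor~\cite{BCCC}.

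Bandit convex optimization~\cite{BDKP,BLE} achieves $\sqrt T$ by exploring {\em between} promising actions. Here the intermediate orders may be forbidden, or earn no rebate, so the promising orders have to give information about one another. The key fact is that they do. In any list of points, all but $O(\e^{-d/2})$ of the values of a concave Lipschitz function can be bounded from above, to accuracy $\e$, by a combination with bounded coefficients of the other values. A leave-one-out argument and the minimax theorem turn this into an estimator which works under any sampling distribution. The same fact settles the worst-case exponent of bandit convex optimization when the {\em domain} is not convex. For Lipschitz functions in fixed dimension $d$ it is $\frac{d+1}{d+3}$, and the sphere is a hardest domain (Theorem~\ref{domain}).

Several ingredients are borrowed. The packing argument of Lemma~\ref{packing} is due to Dudley~\cite{DUD} and to Bronshtein and Ivanov~\cite{BI}. The leave-one-out count is in the spirit of the sampling lemma of~\cite{GW}. Kernel estimators with a one-sided bias appear in~\cite{BLE}, and the choice of an estimator by a minimax problem in~\cite{LS}. Finite configurations of points are used in~\cite{BLS} to analyse Thompson sampling for convex bandits. For monotone functions of one variable, brackets adapted to exponential weights are used in~\cite{OGKG}. Our recursion is mirror ascent on marginals~\cite{ABL}, with a scale-weighted entropy~\cite{BDHN} and a variance bonus~\cite{ACFS}.

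\medskip
Section~\ref{model} describes the model and Section~\ref{geom} builds the estimator. Section~\ref{adv} gives the algorithm, its rate and an application to ergodic data. Section~\ref{iid} proves the lower bound. Section~\ref{inter} treats non-convex domains and tiered schedules, and Section~\ref{rem} collects some remarks. A general regret bound is proved in the Appendix.

\bigskip
\noindent{\sc Notations:} $\bullet$ $|\cdot|$ is the Euclidean norm and $\BB$ the closed unit ball of $\R^d$.

\noindent$\bullet$ $c,C$ are positive universal constants, and $c_d,C_d$ depend on $d$ only. They may change from line to line. Throughout, $B:=3(d+2)$.

\noindent$\bullet$ For non-negative vectors, $\KL(q,q'):=\sum_j\big(q_j\log(q_j/q'_j)-q_j+q'_j\big)$.

\section{A model with rebate schedules and unknown deliveries}\label{model}

\subsection{A single trade}
There are $N\ge2$ pools. An order is a point of a convex set $\cO\subset\BB$ containing $0$. The {\em admissible splits} form a finite set $\cA\subset\cO^N$, about which we only assume that
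\begin{equation}\label{budget}
\forall\,x\in\cA,\qquad\sum_{i=1}^N|x_i|\le1.
\end{equation}
Thus $\cA$ may encode minimum order sizes, a limit on the number of venues used, or any other constraint. Let $\cX_i$ be the set of non-zero orders that pool $i$ can receive, and let $M\ge2$ bound the cardinalities of the $\cX_i$.

Pool $i$ has a {\em rebate schedule} $\rho_i:\cO\to[0,1]$, which is arbitrary, and a {\em delivery function} $e_i:\cO\to\R$ such that
\begin{equation}\label{deliv}
e_i\mbox{ is concave and $1$-Lipschitz, and }e_i(0)=0.
\end{equation}
The gain of a split is $G(x):=\sum_i\rho_i(x_i)e_i(x_i)$. It lies in $[-1,1]$.

\medskip
\noindent{\sc Examples.} $\bullet$ A basket of $d$ securities, each cut into $\ell$ lots, corresponds to $\cO=[0,\frac1d]^d$, $M=(\ell+1)^d$ and
\[
\cA_\ell:=\Big\{x\in\big(\tfrac1{d\ell}\mathbb Z_+^d\big)^N\ :\ x_1+\cdots+x_N=\big(\tfrac1d,\ldots,\tfrac1d\big)\Big\}.
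\]
\noindent$\bullet$ For $d=1$, let $r$ be the proportion sent to pool $i$ of a known volume $V\in(0,1]$. The two refinements of~\cite{LLP}, taken together, read
\begin{equation}\label{LLPmodel}
\rho_i(r)=\bar\rho_i(rV),\qquad e_i(r)=\min\big(rV,\psi_i(rV,D_i)\big),
\end{equation}
where $\bar\rho_i$ takes values in $[0,1]$ and $\psi_i\ge0$ is concave and non-decreasing in its first variable. Then $e_i$ is concave, non-decreasing and satisfies $0\le e_i(r)\le r$, so~(\ref{deliv}) holds. The router knows neither $D_i$ nor $\psi_i$.

\subsection{Repeated trades}
At time $n$ the router draws a split $X^n\in\cA$ and earns $G^n(X^n)$. It observes the $N$ executed amounts $e^n_i(X^n_i)$, and it is told the schedules $\rho^n_i$ at the latest after the trade. Its {\em regret} is
\[
R_t:=\max_{x\in\cA}\sum_{n=1}^tG^n(x)-\sum_{n=1}^tG^n(X^n).
\]
Upper bounds are proved in the first of the following settings, and lower bounds in the second.

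\medskip
\noindent$(ADV)\ \equiv$ the functions $(\rho_i^n,e_i^n)_i$ may depend on everything that happened before time $n$ and on external randomness, but not on the draw made by the router at time $n$.

\smallskip
\noindent$(IID)\ \equiv$ the schedules are fixed and known in advance, and the vectors $(e_1^n,\ldots,e_N^n)$ are i.i.d.

\medskip
\noindent We write $\E_n$ for the expectation given the past and the functions chosen by the market at time~$n$.

\section{Estimating a concave function from above}\label{geom}

In this section $\cY$ is a finite subset of $\BB$. Let $\cF(\cY)$ be the set of functions $\cY\to[-1,1]$ which have a concave $1$-Lipschitz extension to the convex hull of $\cY$. It is convex and, by the Arzel\`a--Ascoli theorem, compact.

\subsection{Certificates}
A {\em certificate} for $y\in\cY$ from points $y_1,\ldots,y_n\in\cY$ is an affine form $\lambda(g)=a_0+\sum_{l=1}^na_lg(y_l)$ such that
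\[
\sum_{l=0}^n|a_l|\le B\qquad\mbox{and}\qquad\forall\,g\in\cF(\cY),\quad\lambda(g)\ge g(y).
\]
It is {\em $\e$-tight for $f$} if $\lambda(f)\le f(y)+\e$. In a finite list of points of $\cY$, with repetitions allowed, we call an entry {\em $(f,\e)$-exposed} if it has no certificate from the other entries which is $\e$-tight for $f$.

\begin{Lem}\label{packing}
Let $\delta\in(0,1]$ and let $z_1,\ldots,z_m\in\R^D$ have norm at most $2$. If each $z_j$ is at distance at least $\delta$ from the convex hull of the others, then $m\le2D\,4^{D-1}\delta^{-(D-1)/2}$.
\end{Lem}

\Proof We may assume $m\ge2$. By separation, there are unit vectors $u_j$ such that $\langle u_j,z_j-z_k\rangle\ge\delta$ for $k\ne j$. The points $z_j+u_j$ are at distance exactly $1$ from $P:=\mathrm{conv}(z_1,\ldots,z_m)$, and
\[
|(z_j+u_j)-(z_k+u_k)|^2\ge4\langle z_j-z_k,u_j-u_k\rangle\ge8\delta.
\]
The open balls of radius $\sqrt\delta$ around them are therefore disjoint, and they lie in the shell $\{|\mathrm{dist}(\cdot,P)-1|<\sqrt\delta\}$. For $0<t\le2$, the convex body $\{\mathrm{dist}(\cdot,P)\le t\}$ lies in the ball of radius $4$. Its surface area is thus at most $D\omega_D4^{D-1}$, where $\omega_D$ is the volume of the unit ball. Integrating in $t$ gives $m\,\omega_D\delta^{D/2}\le2\sqrt\delta\,D\omega_D4^{D-1}$.\cqfd

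\begin{Pro}\label{exposed}
Let $f\in\cF(\cY)$ and $\e\in(0,1]$.

\noindent$(a)$ Every list has at most $C_d\,\e^{-d/2}$ entries which are $(f,\e)$-exposed.

\noindent$(b)$ If $\max_\cY f-\min_\cY f\le\e/B$, it has at most $C_d\,\e^{-(d-1)/2}$ of them.
\end{Pro}

\Proof Let $\delta=\e/B$ and let $E$ be the set of indices of the exposed entries. For $l\in E$, put $z_l=(y_l,f(y_l))\in\R^{d+1}$ in case $(a)$, and $z_l=y_l\in\R^d$ in case $(b)$. By Lemma~\ref{packing}, it suffices to show that each $z_k$, $k\in E$, is at distance at least $\delta$ from the convex hull of the others.

Suppose that this fails for some $k$. By Carath\'eodory's theorem, there are convex weights $(w_l)_{l\in E\setminus\{k\}}$, at most $d+2$ of them non-zero, such that
\begin{equation}\label{near}
\Big|y_k-\sum_lw_ly_l\Big|\le\delta\qquad\mbox{and}\qquad\Big|f(y_k)-\sum_lw_lf(y_l)\Big|\le\delta.
\end{equation}
In case $(b)$ the second inequality comes from the assumption on $f$. Choose $j$ with $w_j\ge1/(d+2)$. By the first inequality, every $g\in\cF(\cY)$ satisfies $g(y_k)+\delta\ge\sum_lw_lg(y_l)$, that is,
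\[
g(y_j)\le\lambda(g):=\frac1{w_j}\Big(\delta+g(y_k)-\sum_{l\ne j}w_lg(y_l)\Big).
\]
The absolute values of the coefficients of $\lambda$ sum to at most $3(d+2)=B$. The second inequality in~(\ref{near}) gives $\lambda(f)-f(y_j)\le2\delta/w_j\le\e$. So entry $j$ is not exposed, which contradicts $j\in E$.\cqfd

\subsection{From certificates to estimators}
A {\em majorizing kernel} on $\cY$ is an affine map
\[
Ag(y)=a_0(y)+\sum_{x\in\cY}a(y,x)g(x),\qquad y\in\cY,
\]
such that $|a_0(y)|+\sum_x|a(y,x)|\le B$ for every $y$, and $Ag\ge g$ for every $g\in\cF(\cY)$. Let $p$ be a probability on $\cY$ with full support. If $X$ has law $p$, then $a_0(y)+a(y,X)g(X)/p(X)$ is an unbiased estimator of $Ag(y)$ which uses one value of $g$. Its second moment, averaged over $y$, is controlled by the {\em cost}
\[
\Gamma_p(A):=\sum_{x,y\in\cY}\frac{p(y)}{p(x)}\,a(y,x)^2.
\]
The cost is convex in $A$, and it does not change when $p$ is multiplied by a constant.

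\begin{Lem}\label{sampling}
Let $f\in\cF(\cY)$, $\e\in(0,1]$ and $m\ge1$. Assume that no list has more than $m$ entries which are $(f,\e)$-exposed. Then there is a majorizing kernel $A$ such that
\[
\sum_yp(y)\,(Af-f)(y)\le3\e\qquad\mbox{and}\qquad\Gamma_p(A)\le B^2m\big(1+\log\lceil m/\e\rceil\big).
\]
\end{Lem}

\Proof Let $Y_0,Y_1,\ldots$ be i.i.d.\ with law $p$, and let $H=\lceil m/\e\rceil$. For $y\in\cY$, let $\tau(y)$ be the first $n\ge1$ such that $y$ has a certificate from $Y_1,\ldots,Y_n$ which is $\e$-tight for $f$. This is a stopping time. For $n\ge1$, the event $\{\tau(Y_0)>n\}$ says that the first entry of the list $(Y_0,\ldots,Y_n)$ is exposed. By exchangeability,
\begin{equation}\label{loo}
\PP(\tau(Y_0)>n)\le\frac m{n+1},
\end{equation}
and this also holds for $n=0$.

If $\tau(y)\le H$, let $\lambda_y$ be an $\e$-tight certificate for $y$ from $Y_1,\ldots,Y_{\tau(y)}$. Otherwise let $\lambda_y$ be the constant certificate $1$. Then $Ag(y):=\E\,\lambda_y(g)$ is a majorizing kernel, and~(\ref{loo}) gives
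\[
\sum_yp(y)(Af-f)(y)\le\e+2\,\PP(\tau(Y_0)>H)\le3\e.
\]
Put $t(y)=\E\min(\tau(y),H)$. The event $\{\tau(y)\ge l\}$ is independent of $Y_l$, so
\[
|a(y,x)|\le B\sum_{l=1}^H\PP\big(\tau(y)\ge l,\ Y_l=x\big)=B\,p(x)\,t(y).
\]
Since $\sum_x|a(y,x)|\le B$, it follows that $\sum_xa(y,x)^2/p(x)\le B^2t(y)$. Finally, by~(\ref{loo}),
\[
\sum_yp(y)t(y)=\sum_{n=0}^{H-1}\PP(\tau(Y_0)>n)\le m(1+\log H).
\]
\cqfd

This kernel majorizes every function of the class, but it is accurate only for the function $f$ used to build it. The next result removes that dependence.

\begin{Pro}\label{kernel}
For every finite $\cY\subset\BB$, every probability $p$ with full support on $\cY$ and every $\e\in(0,1]$, there is a majorizing kernel $A$ such that
\[
\sup_{f\in\cF(\cY)}\ \sum_yp(y)\,(Af-f)(y)\le3\e\qquad\mbox{and}\qquad\Gamma_p(A)\le\Gamma(\e):=C_d\,\e^{-d/2}\log\frac2\e.
\]
\end{Pro}

\noindent{\bf Remark.} The bounds depend neither on $p$ nor on the number of points of $\cY$. Hence the router will be able to learn from whatever distribution it wishes to trade with.

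\medskip
\Proof The majorizing kernels of cost at most $\Gamma(\e)$ form a compact convex set. By Proposition~\ref{exposed}$(a)$ and Lemma~\ref{sampling}, if $C_d$ is large enough, this set contains for each $f$ a kernel with $\sum_yp(y)(Af-f)(y)\le3\e$. This sum is affine in $A$ and affine in $f$, and $\cF(\cY)$ is compact and convex. The minimax theorem gives one kernel which works for all $f$.\cqfd

\section{The $(ADV)$ setting: an algorithm and its rate}\label{adv}

\subsection{Design of the algorithm}
Fix a horizon $T$, a confidence parameter $\alpha\in(0,1)$ and an accuracy $\e\in(0,1]$. Let $\cI=\{(i,y):y\in\cX_i\}$, which we may assume non-empty. A split $x$ is encoded by the vector
\[
q_{i,y}(x):=|y|\,\one_{\{x_i=y\}},\qquad(i,y)\in\cI,
\]
whose total mass is at most $1$ by~(\ref{budget}). Let $\cQ$ be the convex hull of these vectors. Let $P^1$ be the law obtained by drawing $(i,y)$ uniformly in $\cI$ and taking some admissible split with $x_i=y$. Let $q^1$ be the mean of $q(x)$ under $P^1$. Set
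\[
W=8B^2+16N\,\Gamma(\e),\qquad L=1+\log\frac{3\,\mathrm{card}\,\cI}\alpha,\qquad\eta=\sqrt{\frac L{WT}}.
\]
At time $n$ the state is a vector $q^n\in\cQ$ with positive coordinates, and the router proceeds as follows.

\medskip
\noindent{\sc 1. Trade.} It draws $X^n$ from a law $P^n$ on $\cA$ under which $q(x)$ has mean $q^n$. Thus pool $i$ receives $y\in\cX_i$ with probability $p_i(y)=q^n_{i,y}/|y|$.

\medskip
\noindent{\sc 2. Estimate.} For $s\in\{1,\frac12,\frac14,\ldots\}$, let $\cX_{i,s}=\{y\in\cX_i:s/2<|y|\le s\}$. For each non-empty shell $\cX_{i,s}$, the router takes the kernel of Proposition~\ref{kernel} on $\cY=s^{-1}\cX_{i,s}$, for the probability proportional to $p_i$. We index its coefficients by the points of $\cX_{i,s}$. For $y\in\cX_{i,s}$ the router sets
\begin{align}
\hat\theta^n_{i,y}&=\frac{\rho^n_i(y)}{|y|}\Big(s\,a_0(y)+\one_{\{X_i^n\in\cX_{i,s}\}}\frac{a(y,X^n_i)}{p_i(X_i^n)}\,e^n_i(X_i^n)\Big),\label{est}\\
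v^n_{i,y}&=8B^2+8\sum_{x\in\cX_{i,s}}\frac{a(y,x)^2}{p_i(x)}.\nonumber
\end{align}

\noindent{\sc 3. Update.} Write $[u]$ for the projection of $u$ on $[-1,1]$. For $j\in\cI$, the router sets
\begin{equation}\label{update}
U^n_j=\begin{cases}[\eta\hat\theta^n_j]+2\eta^2v_j^n&\mbox{if }\eta^2v^n_j\le1,\\1&\mbox{otherwise},\end{cases}
\qquad q^{n+1}=\mathop{\rm argmin}_{q\in\cQ}\ \KL\big(q,(q_j^n\exp U^n_j)_j\big).
\end{equation}

\subsection{Interpretation and implementation}
\noindent$\rhd$ {\sc Interpretation.} The number $q^n_{i,y}$ is the mean volume sent to pool $i$ in the form of the order $y$, and $\hat\theta^n_{i,y}$ is an optimistic estimate of its gain per unit of volume. Since the total volume is at most $1$, the initial entropy is of order $\log(NM)$ and not $N\log M$. This is what gives the sharp dependence on $N$.

\medskip
\noindent$\rhd$ {\sc Implementation.} The splits of $\cA_\ell$ are the paths of a layered graph with at most $NM^2$ edges, whose vertices record the quantity already sent. So~(\ref{update}) is a convex program over unit flows, and $X^n$ is drawn by following the flow. The kernel is found by minimizing the convex quadratic $\Gamma_p$. Its constraints can be checked by convex programs of size polynomial in $M$ and $d$, because $\cF(\cY)$ is described by the inequalities $|g(y)|\le1$, $|h_y|\le1$ and $g(x)\le g(y)+\langle h_y,x-y\rangle$, with auxiliary vectors $h_y$. Our analysis assumes that these programs are solved exactly.

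\subsection{Rate of the regret}

\begin{Thm}\label{upper}
Assume~(\ref{budget}), (\ref{deliv}) and $(ADV)$. Let $\Lambda=\log(NMT/\alpha)$ and take $\e=\min\big(1,(N\Lambda^2/T)^{2/(d+4)}\big)$. Then, with probability at least $1-\alpha$,
\[
\max_{t\le T}R_t\le C_d\,(N\Lambda^2)^{\frac2{d+4}}\;T^{\frac{d+2}{d+4}}.
\]
\end{Thm}

\Proof Since $R_t\le2T$, we may assume that $N\Lambda^2\le T$. We check the assumptions of Theorem~\ref{master} in the Appendix. By construction, $q_j(x)\le(\mathrm{card}\,\cI)\,q^1_j$ for all $x$ and $j$.

\smallskip
\noindent{\sc Step 1 (optimism).} On a shell $\cX_{i,s}$, the function $g(z)=e^n_i(sz)/s$ belongs to $\cF(s^{-1}\cX_{i,s})$ by~(\ref{deliv}). Put $\tilde e_i(y)=s\,Ag(y/s)$. Then $\tilde e_i(y)\ge e_i^n(y)$ and $|\tilde e_i(y)|\le sB$. By~(\ref{est}),
\[
\theta^n_{i,y}:=\E_n\hat\theta^n_{i,y}=\rho_i^n(y)\,\tilde e_i(y)/|y|.
\]
Hence $|\theta^n_{i,y}|\le2B\le\sqrt W$. As $\rho^n_i\ge0$ and $e_i^n(0)=0$, we have $G^n(x)\le\langle q(x),\theta^n\rangle$ for every $x\in\cA$.

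\smallskip
\noindent{\sc Step 2 (bias).} We use in turn $\rho_i^n\le1$, Proposition~\ref{kernel}, the inequality $s<2|y|$ on $\cX_{i,s}$, and~(\ref{budget}):
\[
\langle q^n,\theta^n\rangle-\E_nG^n(X^n)\le\sum_{i,y}p_i(y)(\tilde e_i-e^n_i)(y)\le3\e\sum_{i,s}s\,p_i(\cX_{i,s})\le6\e\,\E_n\sum_i|X_i^n|\le6\e.
\]

\noindent{\sc Step 3 (variance).} On $\cX_{i,s}$ we have $|e^n_i|\le s$ and $|y|>s/2$. So $\E_n(\hat\theta^n_{i,y})^2\le v^n_{i,y}$. Moreover $q^n_{i,y}\le s\,p_i(y)$, whence
\[
\langle q^n,v^n\rangle\le8B^2+8\sum_{i,s}s\,\Gamma(\e)\le W.
\]

\noindent{\sc Step 4.} Both $L$ and $\log(2/\e)$ are at most $C\Lambda$. Theorem~\ref{master} gives
\[
\max_{t\le T}R_t\le6\e T+C_d\sqrt{N\Lambda^2\,T\,\e^{-d/2}},
\]
and the square root equals $\e T$.\cqfd

\noindent{\sc Application to ergodic data.} Consider the model~(\ref{LLPmodel}), with Borel functions $\bar\rho_i$ and $\psi_i$. Let $(V^n,D^n_1,\ldots,D^n_N)_{n\ge1}$ be stationary, ergodic and independent of the randomization of the router, with $V^n\le1$. Let $\Phi(r)=\E\,G^1(r)$ be the mean gain of the proportions $r$. For $k=1,2,\ldots$, run the algorithm afresh on $\cA_\ell$, with $T=\ell=2^k$ and $\alpha=2^{-k}$.

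\begin{Cor}
If $\Phi$ is continuous on the simplex, concave or not, then
\[
\liminf_{t\to\infty}\frac1t\sum_{n=1}^tG^n(X^n)\ge\max\Phi\qquad a.s.
\]
\end{Cor}

\Proof A split $r$ with dyadic coordinates is admissible in all but finitely many runs. By Theorem~\ref{upper} and the Borel--Cantelli lemma, $\sum_{n\le t}(G^n(r)-G^n(X^n))\le O(t^{3/5}\log^{4/5}t)$ a.s. By the ergodic theorem, the lower limit is at least $\Phi(r)$ a.s. These splits form a countable dense subset of the simplex.\cqfd

\section{The $(IID)$ setting: a matching lower bound}\label{iid}

A schedule on $[0,1]$ has {\em at most $J$ tiers} if $[0,1]$ can be cut into at most $J$ intervals on which it is constant. For $d>1$, monotonicity is meant in each coordinate.

\begin{Thm}\label{lower}
Let $2\le N\le T$ and $\cA=\cA_\ell$ with $\ell\ge16\,(T/N)^{1/(d+4)}$.

\noindent$(a)$ There are non-decreasing schedules, independent of $T$ and $\ell$, such that every router suffers, in some $(IID)$ market with non-decreasing deliveries satisfying~(\ref{deliv}),
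\[
\E R_T\ge c_d\,N^{\frac2{d+4}}\,T^{\frac{d+2}{d+4}}.
\]
\noindent$(b)$ Let $d=1$ and $J\ge3$. There are non-decreasing schedules with at most $J$ tiers such that every router suffers, in some such market,
\[
\E R_T\ge c\,\min\big(\sqrt{NJT},\ N^{2/5}T^{3/5}\big).
\]
\end{Thm}

We use two elementary facts. The first is the classical argument of~\cite{ACFS}.

\begin{Lem}\label{test}
$(a)$ Let $\PP_0,\ldots,\PP_m$, $m\ge2$, be i.i.d.\ markets, and let $\cA^1,\ldots,\cA^m$ be disjoint sets of actions. Assume the following for each $j\ge1$.
\begin{itemize}
\item For an action outside $\cA^j$, the observation has the same law under $\PP_0$ and $\PP_j$. Under $\PP_j$, the mean gain of this action is at least $\Delta$ below the best mean gain.
\item For an action in $\cA^j$, the relative entropy of the law of the observation under $\PP_0$ with respect to its law under $\PP_j$ is at most $m/(8T)$.
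\end{itemize}
Then every router has expected regret at least $\Delta T/4$ under some $\PP_j$.

\smallskip
\noindent$(b)$ Let $\xi$ be uniform on $[-1,1]$ and $0\le u\le\frac14$. Then $\xi+u(1-\xi^2)\in[-1,1]$, and the relative entropy of the law of $\xi$ with respect to that of $\xi+u(1-\xi^2)$ is at most $\frac43u^2$.
\end{Lem}

\Proof $(a)$ Let $T_j$ be the number of plays in $\cA^j$. The chain rule and Pinsker's inequality give
\[
\E_{\PP_j}T_j\le\E_{\PP_0}T_j+T\sqrt{m\,\E_{\PP_0}T_j/(16T)}.
\]
Since $\sum_jT_j\le T$, the average over $j$ is at most $T/m+T/4\le3T/4$. Finally $\E_{\PP_j}R_T\ge\Delta\,(T-\E_{\PP_j}T_j)$.

$(b)$ The map $\xi\mapsto\xi+u(1-\xi^2)$ is an increasing bijection of $[-1,1]$. At the image of $\xi$, the likelihood ratio equals $1-2u\xi$. The relative entropy is at most the $\chi^2$ divergence, which is $\E(2u\xi)^2=\frac43u^2$.\cqfd

\noindent{\bf Proof of the theorem.} {\sc Step 1 (schedules).} On $\cO=[0,\frac1d]^d$, let $S(y)=\sum_ay_a$ be the sum of the coordinates, and let
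\[
\varphi(y)=S(y)-\tfrac1{16}\big(S(y)^2+|y|^2\big),\qquad\Omega=\big(\tfrac1{2d},\tfrac1d\big]^d,\qquad\kappa=\tfrac1{2\sqrt d}.
\]
Then $\frac78S\le\varphi\le S$, the partial derivatives of $\varphi$ lie in $[\frac34,1]$, and $\nabla^2\varphi\le-\frac18\mathrm{Id}$. In any split, at most one pool receives an order in $\Omega$. Set
\[
\rho_1=\frac78,\qquad\rho_i=\rho:=\frac{7S}{8\varphi}\,\one_\Omega\quad(i\ge2).
\]
On $\Omega$ we have $\frac78\le\rho\le1$. The partial derivatives of $S+|y|^2/S$ are $1+2y_a/S-|y|^2/S^2\ge0$, so $\rho$ is non-decreasing.

\smallskip
\noindent{\sc Step 2 (deliveries).} Let $K$ be an integer with $2\le K\le\ell/4$. Cut $\Omega$ into $K^d$ equal cubes $\Omega_k$. The closed cube concentric with $\Omega_k$ and of half its side contains a point $y^k$ of the lot grid. Choose a smooth function $\beta_k$ with values in $[0,1]$, supported in the interior of $\Omega_k$ and equal to $1$ on that smaller cube, with $|\nabla\beta_k|\le C_dK$ and $\|\nabla^2\beta_k\|\le C_dK^2$. Put
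\[
h=c_d\min\big(K^{-2},\sqrt{NK^d/T}\big).
\]
Let the $\xi^n_i$ be independent and uniform on $[-1,1]$. Define
\[
e_1^n(y)=\kappa\sum_a\min\big(y_a,\tfrac1{2d}\big),\qquad
e^n_i(y)=\kappa\Big(\varphi(y)+\tfrac14\xi^n_iS(y)+\big(1-(\xi_i^n)^2\big)b_i(y)\Big)\quad(i\ge2).
\]
Under $\PP_0$ all the $b_i$ vanish. Under $\PP_{i,k}$, $i\ge2$, we take $b_i=h\beta_k$ and the others vanish. If $c_d$ is small, then $|\nabla b_i|\le\frac14$ and $\|\nabla^2b_i\|\le\frac18$. The deliveries are then concave, with partial derivatives in $[0,\frac32\kappa]$, so they are non-decreasing and satisfy~(\ref{deliv}).

\smallskip
\noindent{\sc Step 3 (gaps and information).} Let $\cA^{i,k}=\{x:x_i\in\Omega_k\}$. These $m=(N-1)K^d$ sets are disjoint. Under $\PP_0$, a pool $i\ge2$ earns on average $\frac78\kappa S(x_i)\one_\Omega(x_i)$, and pool $1$ earns at most $\frac78\kappa S(x_1)$. Every split thus has mean gain at most $\frac78\kappa$. The same holds under $\PP_{i,k}$ outside $\cA^{i,k}$, where the observations also have the same law as under $\PP_0$. On the other hand, sending $y^k$ to pool $i$ and the rest to pool $1$ earns on average at least
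\[
\tfrac78\kappa+\Delta,\qquad\Delta:=\tfrac78\cdot\tfrac23\,\kappa h.
\]
For $x\in\cA^{i,k}$, observing $e_i^n(x_i)$ amounts to observing $\xi+u(1-\xi^2)$ with $u=4b_i(x_i)/S(x_i)\le8h$. By Lemma~\ref{test}$(b)$, the relative entropy is at most $\frac43(8h)^2\le m/(8T)$ if $c_d$ is small. Lemma~\ref{test}$(a)$ now gives
\begin{equation}\label{lowK}
\E R_T\ge c_d\min\big(TK^{-2},\sqrt{NK^dT}\big).
\end{equation}
Claim $(a)$ follows with $K=K_0:=2\lceil(T/N)^{1/(d+4)}\rceil$, which is at most $\ell/4$.

\smallskip
\noindent{\sc Step 4 (tiers).} Let $d=1$ and $K=\min(J-1,K_0)$. Replace $\rho(y)$ by $\max\{\rho(y^k):y^k\le y\}$, with $\max\emptyset=0$. This schedule is non-decreasing and has at most $K+1$ tiers. It is at most $\rho$ and agrees with $\rho$ at each $y^k$. The gaps and the entropy bound of Step~3 therefore remain valid, and~(\ref{lowK}) gives $(b)$.\cqfd

\noindent{\bf Remark.} For $d=1$ these markets are of the form~(\ref{LLPmodel}). Take $V=1$ and $D_i^n=2+\xi_i^n$, and let $\psi_i(\cdot,D^n_i)$ be the delivery function above.

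\section{Interacting pools and non-convex domains}\label{inter}

We now drop the additive structure. The action is a point of an arbitrary non-empty set $\cX\subset\BB$, the gain $G^n:\cX\to[-1,1]$ is chosen as in $(ADV)$, and only the number $G^n(X^n)$ is observed. The regret is defined with a supremum over $\cX$. We assume that, for a known partition of $\cX$ into $J$ pieces,
\begin{equation}\label{pieces}
\mbox{on each piece, $G^n$ is the restriction of a concave $1$-Lipschitz function.}
\end{equation}
The case $J=1$ is bandit convex optimization on a non-convex domain. It describes pools which interact through a jointly concave gain, under arbitrary routing constraints. In that case the exponent is the one of Theorem~\ref{upper} in one dimension less, because only actions with nearly equal gains need to be compared.

\begin{Thm}\label{domain}
$(a)$ Assume~(\ref{pieces}). Let $\alpha\in(0,1)$ and $\Lambda=\log(4JT/\alpha)$. There is a router which plays only in $\cX$ and satisfies, with probability at least $1-\alpha$,
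\[
R_T\le C_d\,(J\Lambda^3)^{\frac2{d+3}}\;T^{\frac{d+1}{d+3}}.
\]
$(b)$ Let $\cX$ be the unit sphere and $J=1$. Every router suffers $\E R_T\ge c_d\,T^{\frac{d+1}{d+3}}$ for some i.i.d.\ gains satisfying~(\ref{pieces}).
\end{Thm}

\Proof $(a)$ We may assume that $\e:=(J\Lambda^3/T)^{2/(d+3)}\le1$. Replace each piece by a maximal $\frac1T$-separated subset. This changes the regret by at most $1$ and leaves at most $J(3T)^d$ points. Let $\mathcal G$ be the compact convex set of functions $\cX\to[-1,1]$ satisfying~(\ref{pieces}). In this proof, kernels on $\cX$ are required to majorize the functions of $\mathcal G$.

\smallskip
\noindent{\sc Step 1.} Let $p$ be a probability with full support on $\cX$. We claim that there are a probability $\pi\ge p/2$ and a majorizing kernel $A$ such that
\begin{equation}\label{pair}
\Gamma_p(A)\le\Gamma':=C_dJ\e^{-\frac{d-1}2}\log^2\frac2\e\qquad\mbox{and}\qquad\forall\,f\in\mathcal G,\quad\langle p,Af\rangle-\langle\pi,f\rangle\le\e.
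\end{equation}
The pairs $(\pi,A)$ with $\pi\ge p/2$ and $\Gamma_p(A)\le\Gamma'$ form a compact convex set. The last expression in~(\ref{pair}) is affine in $(\pi,A)$ and affine in $f$. By the minimax theorem, it suffices to treat one function $f$.

Let $x^*$ maximize $f$. Put $r(y)=f(x^*)-f(y)\in[0,2]$ and $\pi=\frac12(p+\delta_{x^*})$. Cut each piece into the layers
\[
\Big\{y:\ u\le r(y)+\e<\big(1+\tfrac1{6B}\big)u\Big\},\qquad u=\e\big(1+\tfrac1{6B}\big)^k\le3,\quad k\ge0.
\]
There are at most $C_dJ\log(2/\e)$ non-empty layers. On a layer, $f$ varies by at most $u/(6B)$. Apply Proposition~\ref{exposed}$(b)$ and Lemma~\ref{sampling} to this layer, with accuracy $u/6$ and the conditional law of $p$. This gives a kernel of cost at most $C_d\e^{-(d-1)/2}\log(2/\e)$, whose mean bias on $f$ is at most $u/2$.

Let $A$ act on each layer by its own kernel. Since the cost does not depend on the normalization of $p$, the costs add up and $\Gamma_p(A)\le\Gamma'$. Moreover,
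\[
\langle p,Af\rangle\le\langle p,f\rangle+\tfrac12\langle p,r\rangle+\tfrac\e2=\langle\pi,f\rangle+\tfrac\e2.
\]

\noindent{\sc Step 2.} Apply Theorem~\ref{master} with $\cI=\cX$, $q(x)=\delta_x$ and $q^1$ uniform. At time $n$, take the pair~(\ref{pair}) for $p=q^n$, draw $X^n$ from $\pi$, and set
\[
\hat\theta^n_y=a_0(y)+\frac{a(y,X^n)}{\pi(X^n)}G^n(X^n),\qquad v^n_y=2B^2+4\sum_x\frac{a(y,x)^2}{p(x)}.
\]
Then $\theta^n=AG^n\ge G^n$, and the assumptions hold with bias $\e$ and $W=2B^2+4\Gamma'$. The regret is at most $1+\e T+C_d\sqrt{J\Lambda^3T\e^{-(d-1)/2}}\le C_d\,\e T$.

\medskip
\noindent$(b)$ For $\e\le\frac14$, the sphere contains $m\ge\max(2,c_d\e^{-(d-1)/2})$ disjoint caps $\cA^j=\{x\in\cX:\langle x,z_j\rangle>1-\e\}$, where $|z_j|=1$. The function
\[
f_j(x)=\min\Big(\e,\ \inf_{z\in\cX\setminus\cA^j}\big(1-\langle z,x\rangle\big)\Big)
\]
is concave and $1$-Lipschitz, with values in $[0,\e]$ on $\BB$. It vanishes on $\cX\setminus\cA^j$, and $f_j(z_j)=\e$. Let the $\xi^n$ be independent and uniform on $[-1,1]$. Take $G^n=\xi^n$ under $\PP_0$, and $G^n=\xi^n+(1-(\xi^n)^2)f_j$ under $\PP_j$. If $\e$ is a small enough multiple of $T^{-2/(d+3)}$, then $\frac43\e^2\le m/(8T)$. Lemma~\ref{test} applies with $\Delta=\frac23\e$.\cqfd

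For two pools, this locates the transition from $\sqrt T$ to $T^{3/5}$ at about $T^{1/5}$ tiers.

\begin{Cor}
Let $N=2$, $d=1$, $J\ge3$, $T\ge2$ and $\cA=\cA_\ell$ with $\ell\ge16T^{1/5}$. In the worst case over schedules with at most $J$ tiers, fixed and known in advance, the minimax expected regret is $\min(\sqrt{JT},T^{3/5})$ up to factors polynomial in $\log(J\ell T)$.
\end{Cor}

\Proof Write a split as $(r,1-r)$. The range of $r$ is cut into at most $2J$ intervals on which both rebates are constant, so $G^n/2$ satisfies~(\ref{pieces}). Use the better of Theorems~\ref{upper} and~\ref{domain}$(a)$, with $\alpha=1/T$. The lower bound is Theorem~\ref{lower}$(b)$.\cqfd

\section{Concluding remarks}\label{rem}

\subsection{One refinement at a time}
With constant rebates and freely divisible orders, the gain is concave on the simplex. Then~\cite{BLE} gives a regret $\sqrt T$, up to logarithms and a power of $N$. The rate $\sqrt T$ also survives arbitrary schedules if deliveries keep their standard form. The reason, exploited in~\cite{LMN} for the newsvendor problem, is that an execution reveals what every smaller order would have obtained.

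\begin{Pro}
Let $\cO=[0,1]$ and $e^n_i(r)=\min(rV^n,D_i^n)$, with $V^n\in(0,1]$ observed and $D_i^n\ge0$. Under $(ADV)$, some router has $R_T\le C\sqrt{NT}\log(NMT/\alpha)$ with probability at least $1-\alpha$. For $\cA=\cA_\ell$ and $T\ge N$, every router suffers $\E R_T\ge c\sqrt{NT}$ in some $(IID)$ market of this form.
\end{Pro}

\Proof Keep the encoding of Section~\ref{adv}, but draw $X^n$ from $\pi=(1-\frac1{2T})P^n+\frac1{2T}P^1$. For $y\le X^n_i$, the router knows $e^n_i(y)=\min(yV^n,e_i^n(X_i^n))$. Set
\[
v^n_{i,y}=\frac1{\pi(x_i\ge y)},\qquad\hat\theta^n_{i,y}=v^n_{i,y}\,\one_{\{X^n_i\ge y\}}\,\frac{\rho^n_i(y)e^n_i(y)}y.
\]
Then $\langle q(x),\theta^n\rangle=G^n(x)$, and the bias is at most $1/T$. Each $y\in\cX_i$ has probability at least $1/(2NMT)$, so
\[
\langle q^n,v^n\rangle\le2\sum_{i,y}\frac{\pi(x_i=y)}{\pi(x_i\ge y)}\le2N\big(1+\log(2NMT)\big).
\]
Theorem~\ref{master} gives the upper bound.

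For the lower bound, take $V^n=1$, $\rho_i=\one_{(1/2,1]}$ and independent $D_i^n$, uniform on $\{\frac12,1\}$. Under $\PP_j$, raise the probability of $\{D_j^n=1\}$ by $u=\frac18\sqrt{N/T}$. The relative entropy is at most $\frac{16}3u^2\le N/(8T)$. Lemma~\ref{test}$(a)$ applies with $\cA^j=\{x_j>\frac12\}$ and $\Delta=u/2$.\cqfd

\subsection{What is not covered}
Our rates are worst-case over schedules. We do not determine the rate attached to each particular schedule, the exact logarithmic factors, or the best dependence on $d$. Deliveries with a hidden minimum size, such as the last example of~\cite[Section~8.1]{LLP}, are not concave and fall outside~(\ref{deliv}). Finally, the regret compares splits on the realized sequence of deliveries. It does not account for how the market would have reacted later to different orders.

\appendix
\section{Appendix: mirror ascent with optimistic estimates}

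Let $\cA$ and $\cI$ be finite sets. Let $q:\cA\to\R_+^{\cI}$ satisfy $\sum_jq_j(x)\le1$, and let $\cQ$ be the convex hull of $q(\cA)$. Let $q^1\in\cQ$ have positive coordinates, with $q_j(x)\le(\mathrm{card}\,\cI)\,q_j^1$ for all $x$ and $j$. The gains $G^n:\cA\to[-1,1]$ are chosen as in $(ADV)$. Fix $W\ge1$, $b\ge0$ and $\alpha\in(0,1)$, and put $L=1+\log(3\,\mathrm{card}\,\cI/\alpha)$ and $\eta=\sqrt{L/(WT)}$.

\begin{Thm}\label{master}
At each time $n$, let the router choose a vector $v^n$ from the past, draw $X^n$, compute a vector $\hat\theta^n$, and update $q^n$ by~(\ref{update}). Put $\theta^n=\E_n\hat\theta^n$ and assume that
\begin{itemize}
\item[$(i)$] $G^n(x)\le\langle q(x),\theta^n\rangle$ for all $x\in\cA$, and $|\theta^n_j|\le\sqrt W$ for all $j$;
\item[$(ii)$] $\langle q^n,\theta^n\rangle\le\E_nG^n(X^n)+b$;
\item[$(iii)$] $\E_n(\hat\theta^n_j)^2\le v^n_j$ for all $j$, and $\langle q^n,v^n\rangle\le W$.
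\end{itemize}
Then $\max_{t\le T}R_t\le bT+C\sqrt{WTL}$ with probability at least $1-\alpha$.
\end{Thm}

\Proof We may assume $L\le T$, since $R_t\le2T$. Then $\eta|\theta^n_j|\le1$.

\smallskip
\noindent{\sc Step 1.} We drop the indices $n$ and $j$ and show that
\begin{equation}\label{moments}
|U|\le3,\qquad\E_n\exp(\eta\theta-U)\le1,\qquad\E_nU\le\eta\theta+3\eta^2v,\qquad\E_nU^2\le10\eta^2v.
\end{equation}
If $\eta^2v>1$, then $U=1$ and all four claims follow from $|\eta\theta|\le1$. Otherwise let $w=[\eta\hat\theta]$. Since $|[u]-u|\le u^2$, we have $|\E_nw-\eta\theta|\le\eta^2v$. Also $\E_nw^2\le\eta^2v$. The inequality $\exp(-w)\le1-w+w^2$ on $[-1,1]$ gives $\E_n\exp(-w)\le\exp(-\eta\theta+2\eta^2v)$. As $U=w+2\eta^2v$, this proves~(\ref{moments}).

\smallskip
\noindent{\sc Step 2.} The projection in~(\ref{update}) has positive coordinates, because $\cQ$ contains a positive vector and $u\log u$ has slope $-\infty$ at $0$. Put $Z_n=\sum_jq^n_j(\exp U^n_j-1)$. The Pythagorean inequality for entropic projections gives
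\[
\KL(q(x),q^{n+1})\le\KL(q(x),q^n)-\langle q(x),U^n\rangle+Z_n.
\]
Since $\KL(q(x),q^1)\le L$, we obtain
\begin{equation}\label{omd}
\sum_{n\le t}\langle q(x),U^n\rangle\le L+\sum_{n\le t}Z_n.
\end{equation}

\noindent{\sc Step 3.} The vector $q^n$ has mass at most $1$. So~(\ref{moments}), $(iii)$ and the Cauchy--Schwarz inequality give
\[
|Z_n|\le\exp3,\qquad\E_nZ_n\le\eta\langle q^n,\theta^n\rangle+C\eta^2W,\qquad\E_nZ_n^2\le C\eta^2W.
\]
Consequently $\E_n\exp Z_n\le1+\E_nZ_n+C\,\E_nZ_n^2\le\exp(\eta\langle q^n,\theta^n\rangle+C\eta^2W)$. Each of the following three statements therefore holds, for all $t\le T$, with probability at least $1-\alpha/3$:
\begin{gather*}
\sum_{n\le t}Z_n\le\eta\sum_{n\le t}\langle q^n,\theta^n\rangle+C\eta^2WT+L,\qquad\quad
\max_{j\in\cI}\sum_{n\le t}(\eta\theta^n_j-U^n_j)\le L,\\
\sum_{n\le t}\big(\E_nG^n(X^n)-G^n(X^n)\big)\le\sqrt{2TL}.
\end{gather*}
The first two follow from the maximal inequality for non-negative supermartingales, with~(\ref{moments}) and a union bound for the second. The third is the maximal Azuma--Hoeffding inequality. When all three hold, $(i)$, (\ref{omd}) and $(ii)$ give, for every $x\in\cA$ and $t\le T$,
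\[
\sum_{n\le t}G^n(x)\le\frac1\eta\Big(L+\sum_{n\le t}\langle q(x),U^n\rangle\Big)\le\frac{3L}\eta+C\eta WT+bT+\sqrt{2TL}+\sum_{n\le t}G^n(X^n).
\]
The choice of $\eta$ completes the proof.\cqfd

\end{document}
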